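# Near-Tied Doses in Non-Bipartite Matching for Difference-in-Differences: Sharp Counts and the Cost of Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-bipartite matching extends difference-in-differences (DID) to continuous treatments by pairing units with similar covariates and different dose changes. Heng, Huang and Kang (2025) form the pairs with a distance that divides covariate discrepancy by dose separation plus a small constant $\epsilon$. Their DID ratio estimator then averages the within-pair slopes. We ask how often the optimal matching joins two nearly equal dose changes. We consider $N$ independent units whose $d$ covariates $x$ and dose change $D$ have a density bounded above and below on a cube, with distance $\|x-x'\|^a/(|D-D'|^b+\epsilon)$, $a\ge1$, $b>0$. We obtain three results. First, for $\epsilon$ below a constant, the number of pairs with dose gap at most $g$ has exact order $Ng(g^b+\epsilon)^{d/a}$ whenever this quantity diverges. Second, under a constant effect, a Lipschitz trend and Gaussian errors, the estimator is consistent if and only if $\epsilon\to0$. A small fixed $\epsilon>0$ leaves an error with Cauchy-type tails at scale $\epsilon^{d/a}$. Third, in the same model and for small $\epsilon$, we determine exactly when the no-extreme-pairs and fourth-moment conditions for design-based inference hold in probability. For Mahalanobis distances with fixed matrices, the fourth-moment condition requires at least four covariates, even at $\epsilon=0$.

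## 1 Introduction

Matching with doses seeks pairs that are close in covariates and far apart in treatment. Lu et al. (2001) combined these goals in a ratio, with covariate discrepancy in the numerator and dose separation in the denominator. Heng, Huang and Kang (2025), henceforth HHK, use such a ratio to build a DID design that needs no units with constant treatment. They recommend a small positive constant in the denominator to keep the distance bounded, whereas Lu et al. placed their constant in the numerator. HHK estimate the effect by dividing each pair's outcome DID by its dose DID and averaging. Their confidence intervals rest on regularity conditions for these ratios. The denominators are chosen by the matching algorithm, so it is natural to ask whether the design delivers those conditions.

Small denominators are a known source of irregular behavior in inverse weighting (Khan and Tamer, 2010) and in averages of panel slopes (Graham and Powell, 2012; de Chaisemartin et al., 2022). There, the law of the denominator is a feature of the population. Here it is the output of a global optimization. The closest large-sample results on matching without replacement concern covariate imbalance with a binary treatment (Sävje, 2022; Guo and Rothenhäusler, 2023; Jin, 2026), or experimental pairings with costs comparable to Euclidean distance (Cytrynbaum, 2026). In probability, Holroyd et al. (2022) and D'Achille et al. (2026) control long edges in random matchings whose costs depend on distance alone. Under the ratio distance, two neighbors can be very expensive to pair, so these results do not apply. To our knowledge, no earlier work gives the frequency of small dose gaps in this design.

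This note determines that frequency, for independent units with a density bounded above and below on a cube. It is organized as follows:

- In Section 2, we count near-tied pairs in the exact optimal matching. For small $\epsilon$, the upper and lower bounds agree up to constants.
- In Section 3.1, under a constant-effect Gaussian outcome model, we show that every fixed $\epsilon\in(0,1]$ makes the DID ratio estimator inconsistent. Removing the regularization restores consistency.
- In Section 3.2, under the same model, we give necessary and sufficient conditions on the dimension, the exponents and a small $\epsilon$ for HHK's first two regularity conditions.

All proofs are in the Appendix.

## 2 Dose Gaps under the Ratio-Type Matching Design

### 2.1 The Design and the Sampling Assumption

There are $N=2I$ units. Unit $n$ has covariates $x_n$ and a change in dose $D_n=Z_n^1-Z_n^0$ between the two periods. Fix a norm on $\mathbb R^d$ and exponents $a\ge1$ and $b>0$. For $\epsilon\in[0,1]$, the design is the perfect matching that minimizes the sum of
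$$
w(n,n')=\frac{\|x_n-x_{n'}\|^a}{|D_n-D_{n'}|^b+\epsilon}. \tag{1}
$$
Mahalanobis distances with fixed matrices give $a=b=1$, or $a=b=2$ in their squared form, after rescaling.

**Assumption 1 (Sampling).** The $(x_n,D_n)$ are i.i.d. on $[0,1]^d\times[0,1]$, with a density between $1/p_0$ and $p_0$.

Doses may depend on covariates, and the density need not be smooth. Let $G_i$ be the absolute difference between the two dose changes in pair $i$. We call it the *gap*. Define
$$
K(g)=\#\{i:G_i\le g\},\qquad \lambda(g)=Ng\,(g^b+\epsilon)^{d/a},\qquad \gamma=\frac{bd}{a},\qquad \omega=\epsilon^{d/a}.
$$

Positive constants $c,C$ may change from line to line and never depend on $N$, $g$ or $\epsilon$. We write $U\lesssim_P U'$ if $U/U'=O_P(1)$, and $U\asymp_PU'$ if this holds in both directions.

### 2.2 The Number of Near-Tied Pairs

**Theorem 1.** Under Assumption 1, there is $\epsilon_0\in(0,1]$ such that the following hold for all large even $N$ and all $g\in(0,1]$.

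1. If $\epsilon\le\epsilon_0$, then $E\,K(g)\le C\lambda(g)+Ce^{-cN}$.
2. For every $\epsilon\in[0,1]$, $E\,K(g)\ge c\lambda(g)$. Moreover, for each $\zeta>0$ there are $c_\zeta>0$ and $N_\zeta$, independent of $g$ and $\epsilon$, such that
$$
P\{K(g)+1>c_\zeta\lambda(g)\}\ge1-\zeta\qquad (N\ge N_\zeta).
$$

In particular, $K(g)\asymp_P\lambda(g)$ whenever $\epsilon\le\epsilon_0$ and $\lambda(g)\to\infty$.

**Remark 1.** A pair with gap about $g$ has a typical cost when its covariates are within $(g^b+\epsilon)^{1/a}N^{-1/d}$ of each other. The sample contains about $\lambda(g)$ such candidate pairs. Theorem 1 says that this count is right for the global optimum. Neither direction is immediate: an expensive pair could be forced by a shortage of suitable partners, and a cheap pair could be split because its members are needed elsewhere.

**Remark 2.** We have $\lambda(g)\asymp N(g^{1+\gamma}+\omega g)$. At $\epsilon=0$, the smallest gap is of order $N^{-1/(1+\gamma)}$. With a small fixed $\epsilon>0$, it is of order $1/N$, as it would be if units were paired at random.

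## 3 Consequences for DID Analysis

### 3.1 Accuracy of the DID Ratio Estimator

We use the form of outcome model in HHK's simulation. The time-invariant confounder has already been removed by differencing.

**Assumption 2 (Outcomes).** The potential outcome change of unit $n$ under dose change $z$ is $\beta z+f(x_n)+e_n$. The function $f$ is Lipschitz. The $e_n$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of all covariates and doses.

The sample average DID ratio is then $\tau=\beta$. Let $\xi_i$ be the value of $f(x_n)+e_n$ for the member of pair $i$ with the larger dose change, minus its value for the other member. The DID ratio estimator is
$$
\widehat\tau=\frac1I\sum_{i=1}^I\widehat\tau_i,\qquad \widehat\tau_i=\beta+\frac{\xi_i}{G_i}.
$$
HHK's variance estimator without covariate adjustment is $S^2=\sum_i(\widehat\tau_i-\widehat\tau)^2/\{I(I-1)\}$. Let $\sigma_N$ be the standard deviation of $\widehat\tau$ given all covariates and doses, and put
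$$
r_N=\begin{cases}N^{-1/2},&\gamma>1,\\ (\log N/N)^{1/2},&\gamma=1,\\ N^{-\gamma/(1+\gamma)},&\gamma<1.\end{cases}
$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $\epsilon=\epsilon_N\in[0,1]$.

1. The estimator $\widehat\tau$ is consistent if and only if $\epsilon_N\to0$. For fixed $\epsilon>0$, both $|\widehat\tau-\tau|$ and $S$ are bounded away from zero in probability.
2. If $\epsilon_N\le\epsilon_0$, then $\sigma_N\asymp_P\omega+r_N$ and
$$
\omega+r_N\ \lesssim_P\ |\widehat\tau-\tau|\ \lesssim_P\ \omega+r_N+N^{-1/d}.
$$
3. If $\epsilon\in(0,\epsilon_0]$ is fixed, then for every $t\ge\omega$,
$$
\frac{c\,\omega}{t}\le\liminf_{N\to\infty}P(|\widehat\tau-\tau|>t)\le\limsup_{N\to\infty}P(|\widehat\tau-\tau|>t)\le\frac{C\omega}{t}.
$$

The inconsistency occurs even when $f=0$ and doses are independent of covariates. It is caused by a few pairs with gaps of order $1/(N\omega)$, each of which contributes order $\omega$ to the average.

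### 3.2 Regularity Conditions for Design-Based Inference

Exchanging the doses in pair $i$ gives the two potential estimates $\beta\pm\xi_i/G_i$. They differ by $M_i=2|\xi_i|/G_i$. Since the units are sampled, we read HHK's first two conditions in probability.

**Condition 1 (No extreme pairs).** $\max_iM_i^2/\sum_iM_i^2\to0$ in probability.

**Condition 2 (Fourth moments).** $I^{-1}\sum_iM_i^4=O_P(1)$.

Under Assumption 2, Condition 2 is equivalent to the corresponding bounds on the two potential estimates.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $\epsilon_N\le\epsilon_0$.

1. Condition 1 holds if and only if $\gamma\ge1$ and $\omega=o(r_N)$.
2. Condition 2 holds if and only if $\gamma>3$ and $\omega=O(N^{-3/4})$.
3. HHK's randomization variance $\sum_iM_i^2/(4I^2)$ is $\asymp_P(\omega+r_N)^2$.

Table 1 specializes these results to the Mahalanobis case.

**Table 1.** The case $a=b=1$, with $\epsilon\le\epsilon_0$. For $a=b=2$, replace $\epsilon$ by $\epsilon^{1/2}$ in the entries.

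| Covariates | Order of $\sigma_N$ | Condition 1 holds iff | Condition 2 holds iff |
|---|---|---|---|
| $d=1$ | $\epsilon+\sqrt{\log N/N}$ | $\epsilon=o(\sqrt{\log N/N})$ | never |
| $d=2,3$ | $\epsilon^d+N^{-1/2}$ | $\epsilon=o(N^{-1/(2d)})$ | never |
| $d\ge4$ | $\epsilon^d+N^{-1/2}$ | $\epsilon=o(N^{-1/(2d)})$ | $\epsilon=O(N^{-3/(4d)})$ |

## 4 Discussion

The divergence of the ratio distance at tied doses protects the DID ratio estimator. Under our assumptions, choosing $\epsilon=0$ and $b>3a/d$ gives consistency, a root-$N$ conditional standard deviation, and both regularity conditions in every dimension. The error floor $\epsilon^{d/a}$ can be numerically small when $d$ is large, so regularization matters most when matching on few covariates.

These results do not contradict HHK's coverage theorem, which assumes the regularity conditions. Failure of those conditions also need not imply undercoverage. We have not treated rank-based distances, estimated covariance matrices, or unbounded covariates such as those in HHK's simulation. The term $N^{-1/d}$ in Theorem 2 is only an upper bound on the matching bias. Whether the error has a limiting Cauchy law for fixed $\epsilon$ remains open.

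## Appendix: Proofs

A *point* is an element $u=(x_u,D_u)$ of $[0,1]^{d+1}$. The *length* of a pair is its covariate distance. Let $s=N^{-1/d}$, let $r_{\max}$ be the diameter of $[0,1]^d$, and let $B(x,r)$ be the closed ball intersected with that cube. The sample is $V$. For an even set $W$, let $L(W)$ be its minimum matching cost. Addition and removal of a point are written $W+u$ and $W-u$. Since $\epsilon\le1$,
$$
w(u,v)\ge\tfrac12\|x_u-x_v\|^a. \tag{2}
$$

The optimal matching is almost surely unique. Indeed, take two matchings and a unit whose partners differ. Their cost difference is almost surely piecewise analytic and nowhere locally constant in that unit's dose.

We compare the cost of a pair with the cost of inserting its members elsewhere, as in the cavity approach to random assignment (Aldous, 2001). Lemma 1 uses the standard space-filling-curve device (Steele, 1997).

### A.1 Total Cost

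**Lemma 1.** There is an event $\mathcal E$ with $P(\mathcal E^c)\le Ce^{-cN}$ and $E[L(V)1_{\mathcal E}]\le CNs^a$. Consequently, the expected number of optimal pairs longer than $ts$ is at most $CN(t^{-a}+e^{-cN})$, and the total length is $O_P(Ns)$.

*Proof.* Order the covariates along a Hilbert curve, which is measure preserving and Hölder of order $1/d$. By comparison with uniform spacings, the covariate diameter of a block of $2m$ consecutive units has $a$-th moment at most $C(m/N)^{a/d}$.

Given the covariates, the doses are independent with densities at most $p_0^2$. Put $\delta_0=1/(8p_0^2)$. Call a block of $2m$ units *spread* if no closed interval of length $\delta_0$ contains more than $m$ of its doses. Each such interval lies in one of boundedly many fixed intervals of length $2\delta_0$. By Hoeffding's inequality, a block fails to be spread with conditional probability at most $Ce^{-cm}$. In a spread block, pairing the $k$-th smallest dose with the $(k+m)$-th gives gaps above $\delta_0$.

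Let $\mathcal E$ be the event that the whole sample is spread. Starting from it, split each block into two nearly equal even blocks, provided both are spread. Match within the terminal blocks. A given block of size $2m$ is terminal with conditional probability at most $Ce^{-cm}$. A level of blocks of size about $2m$ therefore contributes at most $CNe^{-cm}(m/N)^{a/d}$ to the expected cost. Summing over levels gives $CNs^a$. The consequences follow from (2) and Jensen's inequality. ∎

### A.2 Inserting Two Points

**Lemma 2.** There are a constant $C_0$ and radii $R(x)\in[s,r_{\max}]\cup\{\infty\}$, determined by $V$, such that
$$
\int P\{R(x)>ts\}\,dx\le Ce^{-c\min(t^d,N)} \tag{3}
$$
and the following holds. Delete at most two pairs from the optimal matching of $V$. Let $u,v$ be two points not covered by the remaining pairs, with covariates in $B(x,r)$, where $R(x)\le r<\infty$. Then the remaining pairs can be rematched to cover $u$ and $v$, at an additional cost of at most $C_0r^a$.

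*Proof.* **Constants.** Divide $[0,1]$ into seven equal dose intervals. Choose $A$ with $A^a\ge4\cdot7^b2^a$, so that $A>2$. Choose $c_1$ and then $\delta$ small enough for the Chernoff bounds below, and set
$$
C_0=7^b2^a+\delta^{-b}(A+2)^a.
$$
Choose $\theta\in(0,1)$ with
$$
C_0\theta^a\le\tfrac12,\qquad C_0\{(1+\theta)^a-1\}\le\tfrac12A^a. \tag{4}
$$
Any ball of radius $4r$ is covered by $C_\theta$ sets of diameter $\theta r$. Put $\theta_1=c_1/(4C_\theta)$ and $A_1=2(1+\theta)/\theta^2$.

**Regular radii.** Write $n=Nr^d$. Call $r\le r_{\max}$ *regular at $x$* if, for every $x'\in B(x,A_1r)$:

- (R1) each of the seven dose intervals contains at least $c_1n$ units with covariates in $B(x',r)$;
- (R2) for every $z$, at most $c_1n/4$ units have covariates in $B(x',(A+1)r)$ and dose within $\delta$ of $z$;
- (R3) no optimal pair longer than $2^{\theta_1n}r$ has a member in $B(x',r)$.

Let $t_0\ge1$ be a large constant. Define $R(x)$ as the smallest $\varrho=2^{-k}r_{\max}\ge t_0s$, with $k\ge0$, such that every radius in $[\varrho,r_{\max}]$ is regular at $x$. Set $R(x)=\infty$ if there is none.

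Consider all $r\in[\varrho/2,\varrho]$ at once. Using a $\varrho/4$-net of centers and a grid of dose intervals, (R1) and (R2) reduce to boundedly many binomial inequalities. By Chernoff's bound, they fail with probability at most $Ce^{-cN\varrho^d}$. By Lemma 1, the expected volume of those $x$ at which (R3) fails is at most
$$
C\varrho^dN\big(2^{-cN\varrho^d}+e^{-cN}\big)\le Ce^{-c'N\varrho^d}.
$$
Summing over dyadic $\varrho$ proves (3).

**Rematching.** At stage $j$ there are two unmatched points, again called $u,v$, with covariates in $B(x_j,r_j)$. Start with $x_0=x$ and $r_0=\min(r,r_{\max})$. We will maintain
$$
(1+\theta)^jr_0\le r_j\le r_{\max},\qquad \|x_j-x\|\le A_1r_j. \tag{5}
$$
Put $n=Nr_j^d$. At most $4+4j$ units belong to pairs already deleted. This is at most $c_1n/4$ if $t_0$ is large.

One of the seven intervals is at distance at least $1/7$ from both $D_u$ and $D_v$. By (R1), at least $3c_1n/4$ units $k$ have dose in that interval, covariates in $B(x_j,r_j)$, and their original pair intact.

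Suppose one such $k$ has a partner $l$ with $\|x_k-x_l\|\le Ar_j$ and $|D_l-D_v|>\delta$. Replace the pair $kl$ by $uk$ and $vl$, and stop. This costs at most $C_0r_j^a$.

Otherwise, (R2) shows that at least $c_1n/2$ of these units have pairs longer than $Ar_j$. These pairs are distinct because $A>2$. By (R3), their lengths occupy at most $\theta_1n$ classes $(2^mAr_j,2^{m+1}Ar_j]$. The far endpoints in class $m$ are covered by $C_\theta$ sets of diameter $\theta2^mAr_j$. Since $C_\theta\theta_1n<c_1n/2$, there are two pairs $kl$ and $k'l'$ with
$$
\|x_l-x_{l'}\|\le\theta\ell,
$$
where $\ell>Ar_j$ is the length of the shorter pair $kl$.

Replace these two pairs by $uk$ and $vk'$. By (2), the cost falls by at least
$$
\ell^a-2\cdot7^b(2r_j)^a\ge\ell^a/2.
$$
Continue with the unmatched points $l,l'$, and set
$$
x_{j+1}=x_l,\qquad r_{j+1}=\max\{(1+\theta)r_j,\theta\ell\}.
$$
We have $Ar_j<\ell\le r_{\max}$ and $\|x_{j+1}-x_j\|\le2\ell\le2r_{j+1}/\theta$. Summing a geometric series shows that (5) persists.

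By (4), the saving at this stage is at least $C_0(r_{j+1}^a-r_j^a)$. By (5), the procedure stops at some stage $J$. The total added cost is at most
$$
C_0r_J^a-\sum_{j<J}C_0(r_{j+1}^a-r_j^a)=C_0r_0^a.\qquad ∎
$$

### A.3 Proof of Theorem 1, Part 1

Choose $g_0,\epsilon_0\in(0,1]$ with $g_0^b+\epsilon_0<1/C_0$. Construct $R$ from units $3,\dots,N$. If units 1 and 2 are matched together in the full sample, then $w(1,2)=L(V)-L(V-1-2)$. Lemma 2 gives
$$
w(1,2)\le C_0\max\{R(x_1),\|x_1-x_2\|\}^a.
$$
If their gap $G$ is at most $g_0$, the maximum cannot be attained by the second term. Hence
$$
\|x_1-x_2\|\le\{C_0(G^b+\epsilon)\}^{1/a}R(x_1). \tag{6}
$$
By (3) and independence, $P\{R(x_1)=\infty\}\le Ce^{-cN}$. Also, for each $k\ge1$,
$$
E[R(x_1)^k;\,R(x_1)<\infty]\le C_ks^k.
$$
Integrate over unit 2 and multiply by $\binom N2$. For $g\le g_0$ this yields
$$
E\,K(g)\le CN^2g(g^b+\epsilon)^{d/a}s^d+Ce^{-cN}.
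$$
This is the claimed bound, since $s^d=1/N$. For $g>g_0$, use $K(g)\le N/2$. ∎

### A.4 Proof of Theorem 1, Part 2

Fix $\zeta\in(0,1)$. Constants in this proof may depend on $\zeta$. We find many locations at which two added, nearly tied points must be matched together.

**Step 1: units that are costly to replicate.** We use the terminal state of Edmonds' weighted matching algorithm (Edmonds, 1965; Schrijver, 2003, Section 26.2). It provides a laminar family $\Omega$ of odd subsets of $V$ of size at least three, real numbers $y_k$, and numbers $\pi_U\ge0$, such that
$$
y_k+y_l+\sum_{U\in\Omega:\,|U\cap\{k,l\}|=1}\pi_U\le w(k,l),\qquad \sum_ky_k+\sum_{U\in\Omega}\pi_U=L(V). \tag{7}
$$
Call a pair *tight* if its inequality is an equality. View $\Omega$ and the individual units as the nodes of a forest ordered by inclusion. The algorithm also guarantees that tight pairs join the children of each $U\in\Omega$ in a cycle, and perfectly match the roots.

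Orient each cycle. Define the successor of a node as the next node in its cycle, or as its partner if it is a root. This is a permutation of the nodes. Every member of $\Omega$ has at least three children, so $|\Omega|\le N/2$. Hence at least $N/2$ units $k$ have a single unit $l$ as successor.

No member of $\Omega$ separates such a pair, so $y_k+y_l=w(k,l)$. Each unit occurs in at most two of these ordered pairs. Therefore at least $N/4$ units $h$ satisfy
$$
2y_h\ge\min_{k\ne h}w(h,k). \tag{8}
$$

Now add two copies of $h$ to $V$ and to every member of $\Omega$ containing $h$. The sets remain odd, so every perfect matching has a pair leaving each of them. Summing (7) over the pairs shows that
$$
\text{a perfect matching joining no two of the three copies costs at least }L(V)+2y_h. \tag{9}
$$

**Step 2: anchors.** We choose constants in the order $\kappa,\rho,\zeta',\Lambda,\eta,\eta_1,\eta_2$. All except $\Lambda$ are small and less than one. Require $\eta\le\min(\kappa,\rho/2)$ and $\eta_1\le\rho$.

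Partition $[0,1]^{d+1}$ into congruent boxes with covariate diameter at most $\eta s$, dose side between $\eta/2$ and $\eta$, and volume at least $c_\eta/N$. Call $h$ an *anchor* if it satisfies (8) and the following three properties.

- (a) $D_h\in[2\kappa,1-2\kappa]$, and no other unit has covariates in $B(x_h,\rho s)$.
- (b) Assign to each of $v_1,v_2$ one of the dose ranges $[0,\kappa/2]$ and $[1-\kappa/2,1]$. For each of the four assignments, there are such points with covariates in $B(x_h,s)$ and $L(V+v_1+v_2)\ge L(V)-\Lambda s^a$.
- (c) In the box $\Gamma$ containing $h$, the set $U_h=\{u\in\Gamma:L(V-h+u)\ge L(V)\}$ has at least $\zeta'$ times the sampling probability of $\Gamma$.

Property (a) fails with probability at most $C(\kappa+\rho^d)$.

For (c), condition on the other units and on $\Gamma$. Then $L(V)$ is one draw from the distribution of $L(V-h+u)$ for $u$ sampled in $\Gamma$. The upper tail probability at that draw is below $\zeta'$ with probability at most $\zeta'$, whatever $\eta$ is.

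For (b), let $V^+$ be $V$ with two further independent units. Let $T$ count the ordered triples $(h,k,l)$ of distinct units of $V^+$ such that
$$
x_k,x_l\in B(x_h,s),\qquad L(V^+-k-l)>L(V^+)+\Lambda s^a.
$$
If $h\in V$ fails (b), the two new units complete such a triple with conditional probability at least $c_\kappa N^{-2}$. By exchangeability, the expected number of units failing (b) is at most $C_\kappa E\,T$.

Write $\Lambda=C_0t^a$, with $t\ge4$. In the sample $V^+$, let $Z_x$ count the units in $B(x,2s)$. Let $\mathcal B_x$ be the event that $R(x)>ts$ or that one of these units has a pair longer than $(t-2)s$.

A counted triple forces $\mathcal B_x$ for every $x\in B(x_h,s)$. To see this, note first that $k$ and $l$ are not partners, since removing a matched pair lowers the cost. If $\mathcal B_x$ failed, we could delete their two pairs and reinsert their partners by Lemma 2, at cost at most $\Lambda s^a$. Thus
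$$
T\le CN\int Z_x^3\,1_{\mathcal B_x}\,dx.
$$
We have $EZ_x^6\le C$. Lemmas 1 and 2 give $\int P(\mathcal B_x)\,dx\le C(t^{-a}+e^{-cN})$. By Cauchy–Schwarz, $E\,T/N$ is arbitrarily small when $\Lambda$ and $N$ are large.

We can therefore make the expected number of units failing (a), (b) or (c) at most $\zeta N/16$. By Markov's inequality, the event $\mathcal A$ that there are at least $N/8$ anchors satisfies
$$
P(\mathcal A)\ge1-\zeta/2. \tag{10}
$$

**Step 3: a cheap pair near an anchor is selected.** Let $h$ be an anchor. Suppose that $u,v\in U_h$ both have covariates at distance at least $\eta_1s$ from $x_h$, and that
$$
w(u,v)<\eta_1^as^a/4. \tag{11}
$$
We claim that every optimal matching of $V+u+v$ contains $uv$. Its cost is less than $L(V)+\eta_1^as^a/4$, by (11).

A matching containing $uh$ costs at least
$$
w(u,h)+L(V-h+v)\ge L(V)+\eta_1^as^a/2,
$$
so it is not optimal. The same holds for $vh$.

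It remains to exclude an optimal matching containing $uk$ and $vl$, with $k,l\in V-h$. We first bound the costs of these two pairs. Take $v_1$ in the high dose range if $D_k\le D_u$, and in the low range otherwise. Choose the range of $v_2$ in the same way from $l$ and $v$. Let $v_1,v_2$ be the points supplied by (b).

Replacing $u$ by $v_1$ increases the gap to $k$ by at least $\kappa/2$. The denominator in (1), which was at most 2, therefore increases by at least a positive constant depending on $\kappa$ and $b$. The length increases by at most $2s$. Since $(q+2s)^a\le(1+\nu)q^a+C_\nu s^a$ for every $\nu>0$, there is $\chi=\chi(\kappa)>0$ with
$$
w(v_1,k)\le(1-\chi)w(u,k)+C_\kappa s^a.
$$
The same inequality holds for $v_2,v,l$. Making both replacements and applying (b) gives
$$
L(V)-\Lambda s^a\le L(V)+s^a-\chi\{w(u,k)+w(v,l)\}+2C_\kappa s^a.
$$
Thus $w(u,k),w(v,l)\le\Lambda's^a$, where $\Lambda'$ does not depend on $\eta$.

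By (a) and (2), both lengths divided by $s$ lie in $[\rho/2,(2\Lambda')^{1/a}]$. Both denominators are then at least $(\rho/2)^a/\Lambda'$. The rescaled ratio (1) is uniformly continuous near this range, uniformly in $\epsilon$. For small $\eta$, replacing $u$ and $v$ by copies of $h$ therefore changes the total cost by at most $\rho^as^a/4$.

By (8), (a) and (2), $2y_h\ge\rho^as^a/2$. So (9) shows that the original matching costs at least $L(V)+\rho^as^a/4$. This contradicts optimality because $\eta_1\le\rho$, and the claim follows.

**Step 4: the probability of such a pair.** Write $|\cdot|$ for volume. Remove from $U_h$ the points with covariates within $\eta_1s$ of $x_h$. For small $\eta_1$, the remaining set $U'$ has $|U'|\ge\alpha|\Gamma|$, where $\alpha=\zeta'/(2p_0^2)$.

Cut the dose side of $\Gamma$ into $\lceil1/g\rceil$ equal parts. Cut each covariate side into $\lceil\eta_2^{-1}(g^b+\epsilon)^{-1/a}\rceil$ equal parts. This gives $J\le C\eta_2^{-d}N/\lambda(g)$ cells.

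By Cauchy–Schwarz, the ordered pairs of points of $U'$ that share a cell have volume at least $\alpha^2|\Gamma|^2/J$. Discard those whose gap is less than $\alpha^2/4$ times the dose side of a cell. This removes volume at most $\alpha^2|\Gamma|^2/(2J)$.

Each remaining pair has gap in $[c'g,g]$, where $c'\in(0,1)$ does not depend on $\eta_2$. Its length is at most $\eta_2s(g^b+\epsilon)^{1/a}$. Hence $w(u,v)\le(c')^{-b}\eta_2^as^a$, and (11) holds for small $\eta_2$.

Each anchor thus supplies pairs of sampling probability at least $c\lambda(g)/N^3$. By (a), different anchors lie in different boxes. On $\mathcal A$, it follows that
$$
P(\text{the two new units are matched together with gap}\le g\mid V)\ge c\lambda(g)/N^2. \tag{12}
$$

**Step 5: a switching count.** Let $K^+(g)$ be the count for $V^+$. On the event in (12), the other pairs form the optimal matching of $V$, so $K^+(g)=K(g)+1$. For $k\in(0,\infty]$, exchangeability and (12) give
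$$
E\big[K^+(g)\,1\{K^+(g)\le k\}\big]\ge c\lambda(g)\,P\{\mathcal A,\ K(g)+1\le k\}. \tag{13}
$$
Taking $k=\infty$ and $\zeta=1/2$ proves the expectation bound, after relabeling the sample size. For finite $k$, the left side is at most $k$. Taking $k=c\zeta\lambda(g)/2$ and using (10) gives $P\{K(g)+1\le k\}\le\zeta$. ∎

### A.5 Proofs of Theorems 2 and 3

**Inverse moments of the gaps.** Define $g_*$ by $1/g_*=N^{1/(1+\gamma)}+N\omega$. Then $\lambda(g_*)\asymp1$, $g_*\ge1/(2N)$, and $\lambda(g)/g$ is increasing. Write $G_{\min}=\min_iG_i$. Theorem 1 gives
$$
G_{\min}\lesssim_Pg_*\ \ \text{for }\epsilon\le1,\qquad G_{\min}\asymp_Pg_*\ \ \text{for }\epsilon\le\epsilon_0. \tag{14}
$$

For $p>1$, let $T_p=\sum_iG_i^{-p}$. Let $H_p$ equal $N$, $N\log N$ or $N^{p/(1+\gamma)}$ according as $p<1+\gamma$, $p=1+\gamma$ or $p>1+\gamma$. We claim that, for $\epsilon\le\epsilon_0$,
$$
T_p\asymp_P(N\omega)^p+H_p. \tag{15}
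$$

On the event $G_{\min}>g$,
$$
T_p=I+p\int_g^1z^{-p-1}K(z)\,dz. \tag{16}
$$
For $g\ge c/N$, the right side has expectation at most
$$
C\Big(N+N\omega g^{1-p}+N\int_g^1z^{\gamma-p}\,dz\Big). \tag{17}
$$
Take $g=tg_*$ with $t$ a small constant. Then (14) and Markov's inequality give the upper bound in (15).

The inequality $T_p\ge\max(I,G_{\min}^{-p})$ gives the lower bound, except for the logarithm at $p=1+\gamma$. In that case, consider $z\in[N^{-1/(2p)},1]$, where $\lambda(z)\ge Nz^p\ge N^{1/2}$. For each such $z$, Theorem 1 gives $K(z)\ge c_\zeta Nz^p/2$ with probability at least $1-\zeta$. By Markov's inequality, with probability at least $1-2\zeta$ this holds on half of the interval, measured by $dz/z$. Integrating gives $N\log N\lesssim_PT_p$.

**Conditional bias.** Given covariates and doses, the $\xi_i$ are independent normal variables with bounded means and variance $2\sigma^2$. Therefore $\widehat\tau-\tau$ is conditionally normal. Its variance and mean satisfy
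$$
\sigma_N^2=\frac{2\sigma^2T_2}{I^2},\qquad |\mu_N|\le\frac CI\sum_i\frac{\ell_i}{G_i},
$$
where $\ell_i$ is the length of pair $i$.

Suppose $\epsilon\le\epsilon_0$. Pairs with $G_i>g_0$ contribute $O_P(Ns)$ to the sum, by Lemma 1. By (6), the expected contribution of pairs with $tg_*<G_i\le g_0$ is at most
$$
CN^2s^{d+1}\int_{tg_*}^{g_0}\frac{(z^b+\epsilon)^{(d+1)/a}}{z}\,dz+C_te^{-cN}\le C_tNs(1+\omega\log N).
$$
By (14), smaller gaps are absent with probability arbitrarily close to one when $t$ is small. Thus
$$
\mu_N=O_P\{N^{-1/d}(1+\omega\log N)\}. \tag{18}
$$

**Proof of Theorem 2.** Equation (15) gives $\sigma_N\asymp_P\omega+r_N$. A normal variable with standard deviation $\sigma_N$ lies in $[-t\sigma_N,t\sigma_N]$ with probability at most $t$, whatever its mean. Together with (18), this proves part 2. It also gives consistency when $\epsilon_N\to0$.

For any $\epsilon\le1$, we have $\sigma_N\ge c/(NG_{\min})$. So (14) gives $\omega\lesssim_P|\widehat\tau-\tau|$, which rules out consistency unless $\epsilon_N\to0$. Next, let $i$ be the pair with the smallest gap and $i'$ another pair selected without using outcomes. Then
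$$
S\ge\frac{|\widehat\tau_i-\widehat\tau_{i'}|}{\sqrt2\,I}.
$$
The same normal bound gives $\omega\lesssim_PS$. This proves part 1.

For the upper bound in part 3, take $g=1/(Nt)$. Theorem 1 gives $P(G_{\min}\le g)\le C\omega/t+o(1)$. Conditional Chebyshev, (16) and (17) give
$$
P(|\widehat\tau-\tau-\mu_N|>t/2,\ G_{\min}>g)\le\frac{C\{N\omega/g+o(N^2)\}}{N^2t^2}=\frac{C\omega}{t}+o(1).
$$
Also, $\mu_N\to0$ in probability by (18).

For the lower bound, take $g=c_2/(Nt)$, so that $\lambda(g)\to c_2\omega/t\le c_2$. For a small constant $c_2$ and large $N$, Theorem 1 gives $P\{K(g)\ge1\}\le1/4$. Applying (13) with $k=1$ and $\zeta=1/2$ yields $P\{K^+(g)\ge1\}\ge c\omega/t$. On this event, the estimator computed from $V^+$ has conditional standard deviation at least $ct$. Its error then exceeds $t$ in absolute value with conditional probability bounded below. ∎

**Proof of Theorem 3.** Conditionally on covariates and doses, $E|\xi_i|^p\le C_p$ and $P(|\xi_i|\le t)\le Ct$. The first bound gives $\sum_iM_i^p\lesssim_PT_p$. By the second, the pairs with $|\xi_i|\le t$ carry more than half of $T_p$ with probability at most $2Ct$. Hence, for every $p>1$,
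$$
\sum_iM_i^p\asymp_P(N\omega)^p+H_p. \tag{19}
$$
Taking $p=2$ proves part 3. Taking $p=4$ shows that Condition 2 is equivalent to $(N\omega)^4+H_4=O(N)$, which is part 2.

Taking any $p>1+\gamma$ in (19) gives $\max_iM_i\lesssim_P1/g_*$. The pair with the smallest gap gives the reverse bound. Therefore
$$
\frac{\max_iM_i^2}{\sum_iM_i^2}\asymp_P\frac{(N\omega)^2+N^{2/(1+\gamma)}}{(N\omega)^2+H_2}.
$$
Since $H_2=N^2r_N^2$, the right side tends to zero exactly when $\gamma\ge1$ and $\omega=o(r_N)$. This proves part 1. ∎
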